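# On the Order of Relaxation in Block Coordinate Descent: Initial-Distance Bounds and Reversible Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact block coordinate descent for minimizing a least squares term plus $p$ separable convex terms. The methods of Hildreth and Dykstra are special cases. The level sets of such a problem may be unbounded, so one would like to control the iterates through the initial error alone, namely the squared distance to an optimal solution plus the excess cost. We determine when this is possible, among all stationary ergodic orders of relaxation that are independent of the problem, use every block, and never use a block twice in a row. The expected excess cost after $r$ iterations is $O(1/r)$ times the initial error, uniformly over all problems and dimensions, if and only if the order is a reversible Markov chain. The same condition characterizes uniform boundedness of the iterates in mean square. For every other such order, there are problems with polyhedral separable terms on which both constants are exponential in the dimension. When $p\ge3$, this failure occurs for every periodic order and for the random permutation order. The examples use blocks whose size grows with the dimension.

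KEY WORDS: Block coordinate descent, Dykstra's method, order of relaxation, reversible Markov chain, unbounded solution set.

## 1. Introduction

Many problems in optimization and statistics can be written as

$$
\text{Minimize}\quad \tfrac12\|a-x_1-\cdots-x_p\|^2+h_1(x_1)+\cdots+h_p(x_p), \tag{1.1}
$$

where the $h_i$ are convex. Examples are nonnegative least squares, the lasso, and the dual of projecting a point onto an intersection of convex sets. A standard way to solve (1.1) is to minimize over one block $x_i$ at a time. For the projection problem, this gives the methods of Hildreth [Hil57] and Dykstra [Dyk83] (see [GaM89]).

The cost in (1.1) is typically not strictly convex, and its optimal solution set may be unbounded. A decreasing cost therefore does not keep the iterates from traveling far. Luo and Tseng [LuT92] proved that they nevertheless converge, under the cyclic order, for a class of box constrained problems that includes the quadratic ones. Their proof follows the iteration from one face of the feasible set to another, and the constant that limits the travel grows geometrically with the dimension.

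It is natural to ask whether the travel, and with it the rate of convergence, can be bounded in terms of the initial error only. The $O(1/r)$ estimates for cyclic and almost cyclic orders [BeT13], [HWRL17], and for Markov orders [SSXY20], use instead the radius of a level set, which may be infinite for (1.1). Bounds in terms of the initial error are known in three cases:

1. The blocks are sampled independently [Nes12], [LuX15].
2. There are two blocks [ChP15].
3. The order is the symmetric Gauss–Seidel order, and all terms except that of an end block are quadratic [LST19].

For cyclic methods, such bounds have been studied over finite horizons by semidefinite programming [KGHN25]. Random permutations are widely used in place of independent sampling. They repair the worst case of the cyclic order found in [SuY21] (see [LeW19]), and tight bounds for them on strongly convex problems are given in [RP26].

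In this paper, we answer the question for all stationary ergodic orders that are chosen independently of the problem, use every block, and have no immediate repetitions. Bounds that are uniform in the problem and the dimension hold exactly when the order is a reversible Markov chain. Thus cases 1 and 2 have a common explanation, and a random walk on any connected graph also works. On the other hand, when $p\ge3$, no periodic order works, and neither do random permutations. To our knowledge, neither the characterization nor the bound for general reversible chains has appeared before.

The positive result comes from a norm built from the Laplacian of the chain. For the negative result we start, as in [LuT92], from the linear iteration on a face. Unless the order is a reversible Markov chain, a variable can be made to respond more strongly while it is being raised than while it is being lowered. Passing a displacement along a series of such variables amplifies it geometrically.

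## 2. Algorithm Description and Main Results

Fix $p\ge2$ and consider the problem

$$
\text{Minimize}\quad f(x)=\tfrac12\Big\|a-\sum_{i=1}^px_i\Big\|^2+\sum_{i=1}^ph_i(x_i), \tag{P}
$$

where $a\in\Re^m$, $x=(x_1,\dots,x_p)$, and $h_i:\Re^m\to(-\infty,\infty]$. We call $t=a-\sum_ix_i$ the *residual* at $x$. The following assumption on (P) and on the starting point $x^0$ is in force throughout.

**Assumption A.** Each $h_i$ is closed, proper and convex, (P) has an optimal solution, and $f(x^0)<\infty$.

An *order* is a deterministic or random sequence $i_1,i_2,\dots$ in $\{1,\dots,p\}$, chosen independently of the problem.

**Block Coordinate Descent Iteration.** For $r=1,2,\dots$, let $x^r_j=x_j^{r-1}$ for $j\ne i_r$, and let

$$
x^r_{i_r}=\arg\min_{\xi}\Big\{\tfrac12\Big\|a-\sum_{j\ne i_r}x_j^{r-1}-\xi\Big\|^2+h_{i_r}(\xi)\Big\}. \tag{2.1}
$$

The minimizer is unique by strong convexity. Relaxing the same block twice in a row has no further effect, so deleting such repetitions changes only the count of iterations.

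Let $f^*$ be the optimal value. For an optimal solution $x^*$, define the *initial error*

$$
D=\|x^0-x^*\|^2+f(x^0)-f^*.
$$

Our main result is as follows.

**Theorem 1.** Let the order be a stationary ergodic process in which every index has positive probability and $i_{r+1}\neq i_r$ almost surely. Then the following are equivalent.

(a) The order is a reversible Markov chain.

(b) There is a constant $C$ such that $\mathrm E f(x^r)-f^*\le CD/r$ for all $m$, all problems (P), all $x^0$ and $x^*$, and all $r\ge1$.

(c) There is a constant $C$ such that $\mathrm E\|x^r-x^*\|^2\le CD$ in the same generality.

Both directions have more precise forms. For an irreducible reversible chain with transition matrix $P$ and stationary distribution $\pi$, let

$$
\Lambda=\mathrm{diag}(\pi)(I-P).
$$

This matrix is symmetric positive semidefinite, and its null space consists of the constant vectors. Let $\lambda$ be its smallest positive eigenvalue. Let $T_{ij}$ be the expected time to reach $j$ from $i$, with $T_{jj}=0$, and put

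$$
T=\max_{i,j}T_{ij},\qquad \phi_j=\sum_i\pi_iT_{ij},\qquad s=\max_j\phi_j-\min_j\phi_j.
$$

**Theorem 2.** Let the order be an irreducible reversible Markov chain, with any initial distribution and with repetitions allowed. Let $x^*$ be an optimal solution, and let

$$
B=\frac1\lambda\|x^0-x^*\|^2+\Big(\frac2\lambda+T+s+s^2\Big)\big(f(x^0)-f^*\big).
$$

Then, for all $r\ge1$,

$$
\mathrm Ef(x^r)-f^*\le \frac Br,\qquad \mathrm E\|x^r-x^*\|^2\le12B. \tag{2.2}
$$

Moreover, $\{x^r\}$ converges almost surely to an optimal solution.

The converse needs less than stationarity. A *word* is a finite sequence of indices.

**Assumption B.** Almost surely, $i_{r+1}\ne i_r$ for all $r$, and each word $\omega$ occurs in the order with a limiting frequency $\nu(\omega)$ that is not random. For each index $i$, the total frequency of the words of length $n$ that avoid $i$ tends to zero as $n\to\infty$.

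The frequencies $\nu$ are the finite dimensional distributions of a stationary process indexed by the integers. In this process every index occurs infinitely often in both directions, almost surely.

**Theorem 3.** Suppose that Assumption B holds and that $\nu$ is not the law of a reversible Markov chain. Then there are constants $c>0$, $\gamma_0>1$ and $m_0$, depending only on $\nu$, with the following property. For each $m\ge m_0$ there is a sequence of problems $(\mathrm P_K)$, $K=1,2,\dots$, of the form (P) in $\Re^m$, each with a starting point $x^0$ and an optimal solution $x^*\neq x^0$. Almost surely, for all sufficiently large $K$, the iterates for $(\mathrm P_K)$ satisfy

$$
f(x^K)-f^*\ge \frac{c\,\gamma_0^m D}{K},\qquad \liminf_{r\to\infty}\|x^r-x^*\|^2\ge c\,\gamma_0^mD. \tag{2.3}
$$

In these problems, one $h_i$ is a maximum of finitely many affine functions, and the others are indicator functions of subspaces.

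Theorem 1 follows from these two results. Theorem 2 shows that (a) implies (b) and (c). By the ergodic theorem, an order as in Theorem 1 satisfies Assumption B with $\nu$ equal to its own law. If (a) fails, then (2.3) holds with probability at least $1/2$ for large $K$. Since $m$ is arbitrary, (b) fails, and by Fatou's lemma so does (c).

Section 3 collects preliminary facts. Theorem 2 is proved in Section 4 and Theorem 3 in Section 5. Section 6 gives applications, and Section 7 discusses the scope of the results.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, so that $\|x\|^2=\sum_i\|x_i\|^2$. We write $\mathbf 1_j$ for the $j$-th coordinate vector of $\Re^p$, and $\omega^{\rm rev}$ for the word $\omega$ read backward.

## 3. Technical Preliminaries

Fix an optimal solution $x^*$ with residual $t^*$. For any $x$ with residual $t$, write

$$
\tilde x_j=x_j-x_j^*,\qquad \tilde t=t-t^*=-\sum_j\tilde x_j,\qquad \tilde h_j=h_j(x_j)-h_j(x_j^*)-\langle t^*,\tilde x_j\rangle.
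$$

**Lemma 1.** We have $\tilde h_j\ge0$ and $f(x)-f^*=\frac12\|\tilde t\|^2+\sum_j\tilde h_j$. If $x^+$ is obtained from $x$ by relaxing block $j$, then

$$
\tilde x_j^++\tilde t^+=\tilde x_j+\tilde t,\qquad \langle\tilde t^+,\tilde x_j^+\rangle\ge\tilde h_j^+,\qquad f(x)-f(x^+)\ge\tfrac12\|\tilde t^+-\tilde t\|^2. \tag{3.1}
$$

**Proof:** Optimality gives $t^*\in\partial h_j(x_j^*)$, so $\tilde h_j\ge0$. Expanding the square gives the formula for $f(x)-f^*$. The first relation in (3.1) holds because only block $j$ changes. The second is the subgradient inequality for $t^+\in\partial h_j(x_j^+)$, evaluated at $x_j^*$. The third follows from the strong convexity of the function minimized in (2.1). **Q.E.D.**

We next recall some standard identities for reversible chains (see [LeP17]). Let $\Gamma$ be the pseudo-inverse of $\Lambda$, and let

$$
C_{ij}=\langle\mathbf 1_i-\mathbf 1_j,\Gamma(\mathbf 1_i-\mathbf 1_j)\rangle.
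$$

**Lemma 2.** For an irreducible reversible chain,

$$
\sum_jP_{ij}T_{jl}=\begin{cases}T_{il}-1,& l\ne i,\\ 1/\pi_i-1,& l=i,\end{cases} \tag{3.2}
$$

$$
\sum_jP_{ij}C_{ij}=2(1/\pi_i-1)+(P\phi)_i-\phi_i. \tag{3.3}
$$

**Proof:** Equation (3.2) follows by conditioning on the first step, since the mean return time to $i$ is $1/\pi_i$. It says that $\Lambda$ maps the vector $(T_{il})_i$ to $\pi-\mathbf 1_l$. Since $T_{ll}=0$,

$$
T_{il}=\langle\mathbf 1_i-\mathbf 1_l,\Gamma(\pi-\mathbf 1_l)\rangle,\qquad \phi_l=\langle\pi-\mathbf 1_l,\Gamma(\pi-\mathbf 1_l)\rangle.
$$

The symmetry of $\Gamma$ gives $T_{ij}+T_{ji}=C_{ij}$ and $T_{ij}-T_{ji}=\phi_j-\phi_i$. Hence $C_{ij}=2T_{ji}+\phi_j-\phi_i$, and (3.3) follows from (3.2). **Q.E.D.**

Now let Assumption B hold, and fix an index $b$. An *excursion* from $b$ is a nonempty word that avoids $b$ and has no immediate repetition. A *loop* at $b$ is a word $\omega=b\,e_1\,b\cdots b\,e_k\,b$, where $k\ge1$ and the $e_l$ are excursions. Define

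$$
q(\omega)=\frac{\nu(\omega)}{\nu(b)},\qquad \bar q(\omega)=\prod_{l=1}^kq(b\,e_l\,b).
$$

For each $k$, the numbers $q(\omega)$ form a probability distribution on the $k$-tuples $(e_1,\dots,e_k)$. We denote its expectation by $\mathrm E_q$.

**Lemma 3.** Under Assumption B, the following hold.

(a) Almost surely, for every $k$ and every bounded function $\Phi$ of $k$ excursions, the running average of $\Phi$ over the $k$-tuples of consecutive excursions in the order converges to $\mathrm E_q\Phi$.

(b) If $\nu$ is not the law of a reversible Markov chain, then $p\ge3$, and for some $b$ one of the following holds:

- (i) $q(\omega)\ne q(\omega^{\rm rev})$ for some loop $\omega$ at $b$;
- (ii) $q$ is invariant under reversal of the loops at $b$, but $q(\omega)\ne\bar q(\omega)$ for some such loop.

**Proof:** The empirical distribution of the $k$-tuples converges pointwise to the probability distribution $q$ on a countable set. It therefore converges in total variation, which proves (a).

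Suppose that both (i) and (ii) fail for every $b$. Consider the stationary process with law $\nu$, conditioned on being at $b$ at time zero. Its excursions are independent, so its past and future are independent. As this holds for every $b$, the process is a Markov chain. Reversal invariance shows that an excursion from $b$ is as likely to begin with $j$ as to end with $j$. Hence $\nu(bj)=\nu(jb)$, which is reversibility. Finally, if $p=2$, then the order alternates, and $\nu$ is the law of a reversible chain. **Q.E.D.**

## 4. Convergence Analysis

In this section we prove Theorem 2. We picture the residual as being carried by a walker that moves from block to block, as in token methods for distributed optimization [Hen23]. If block $i$ has just been relaxed, define

$$
\mu_i=\tilde x_i+\tilde t,\qquad \mu_l=\tilde x_l\quad(l\ne i).
$$

Then $\sum_l\mu_l=0$. By (3.1), relaxing block $j$ next subtracts $\tilde t$ from $\mu_i$ and adds it to $\mu_j$, whatever the function $h_j$ may be. Let

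$$
V=\tfrac12\sum_{j,l}\Gamma_{jl}\langle\mu_j,\mu_l\rangle.
$$

The positive eigenvalues of $\Lambda$ lie in $[\lambda,2]$, so

$$
\tfrac14\|\mu\|^2\le V\le\tfrac1{2\lambda}\|\mu\|^2. \tag{4.1}
$$

With $\phi_{\max}=\max_j\phi_j$, define the nonnegative quantity

$$
W=V+\sum_lT_{il}\tilde h_l+\tfrac12(\phi_{\max}-\phi_i)\|\tilde t\|^2+(s+s^2)\big(f(x)-f^*\big).
$$

Let $W_r$ be its value for $x=x^r$ and $i=i_r$.

**Lemma 4.** For all $r\ge1$,

$$
\mathrm E[W_{r+1}\mid i_1,\dots,i_r]\le W_r-\big(f(x^r)-f^*\big).
$$

**Proof:** Let $i=i_r$. A superscript $+$ refers to iteration $r+1$, and all expectations are conditional on $i_1,\dots,i_r$. Put $\psi_j=\sum_l\Gamma_{jl}\mu_l$. If $i_{r+1}=j$, then

$$
V^+-V=\langle\tilde t,\psi_j-\psi_i\rangle+\tfrac12C_{ij}\|\tilde t\|^2.
$$

Since $\sum_l\mu_l=0$, we have $\Lambda\psi=\mu$, that is, $\sum_jP_{ij}(\psi_j-\psi_i)=-\mu_i/\pi_i$. Block $i$ has just been relaxed, so $\langle\tilde t,\tilde x_i\rangle\ge\tilde h_i$ by (3.1). Together with (3.3), this yields

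$$
\mathrm EV^+-V\le-\frac{\tilde h_i}{\pi_i}-\|\tilde t\|^2+\tfrac12\big((P\phi)_i-\phi_i\big)\|\tilde t\|^2. \tag{4.2}
$$

Among the $\tilde h_l$, relaxing block $j$ changes only $\tilde h_j$, whose new coefficient is $T_{jj}=0$. By (3.2), the expected change in the second term of $W$ is therefore

$$
\frac{\tilde h_i}{\pi_i}-\sum_l\tilde h_l. \tag{4.3}
$$

Let $\Delta=\|\tilde t^+-\tilde t\|$. Then

$$
\tfrac12(\phi_{\max}-\phi_j)\big(\|\tilde t^+\|^2-\|\tilde t\|^2\big)\le s\|\tilde t\|\Delta+\tfrac s2\Delta^2\le\tfrac12\|\tilde t\|^2+\tfrac12(s+s^2)\Delta^2.
$$

By (3.1), the fourth term of $W$ decreases by at least $\frac12(s+s^2)\Delta^2$. Hence the expected change in the last two terms together is at most

$$
-\tfrac12\big((P\phi)_i-\phi_i\big)\|\tilde t\|^2+\tfrac12\|\tilde t\|^2. \tag{4.4}
$$

The bounds (4.2)–(4.4) add up to $-\frac12\|\tilde t\|^2-\sum_l\tilde h_l$, which is $-(f(x^r)-f^*)$ by Lemma 1. **Q.E.D.**

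**Proof of Theorem 2:** After the first iteration, $\mu$ equals $\tilde x^0$ with $\tilde t^0$ added to block $i_1$. Thus

$$
\|\mu\|^2\le2\|x^0-x^*\|^2+4\big(f(x^0)-f^*\big).
$$

Since $s\le T$, the second and third terms of $W_1$ add up to at most $T(f(x^1)-f^*)$. Hence $W_1\le B$ by (4.1). Lemma 4 now gives

$$
\mathrm EW_r\le B,\qquad \sum_{r\ge1}\big(\mathrm Ef(x^r)-f^*\big)\le B.
$$

The costs are nonincreasing, so the first bound in (2.2) follows. The second follows from

$$
\|\tilde x\|^2\le2\|\mu\|^2+2\|\tilde t\|^2\le8V+4\big(f(x^0)-f^*\big)
$$

and $f(x^0)-f^*\le B$.

For convergence we use the standard argument for stochastic Fejér sequences [CoP15]. Almost surely, $f(x^r)\to f^*$ and the nonnegative supermartingale $W_r$ converges. Thus $\{x^r\}$ is bounded, $\tilde t^r\to0$, and the quantity

$$
\sum_{j,l}\Gamma_{jl}\langle x_j^r-x^*_j,x_l^r-x_l^*\rangle \tag{4.5}
$$

converges. With probability one this holds for all $x^*$ in a countable dense subset of the optimal set, and then for every optimal $x^*$ by continuity. Any cluster point of $\{x^r\}$ is optimal because $f$ is closed. Taking it for $x^*$, we find that (4.5) tends to zero. By (4.1) and $\tilde t^r\to0$, the whole sequence converges to that point. **Q.E.D.**

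## 5. Lower Bound Analysis

In this section we prove Theorem 3. We first build a small system, called a *cell*, whose response to a force can be altered. We then prescribe a polygonal path through many cells, and construct a convex function that makes the iterates follow it. Building a convex counterexample around a prescribed polygon is in the spirit of Bolte and Pauwels [BoP22].

### 5.1. A cell

Relabel the blocks so that $b=1$ in Lemma 3(b), and let $\omega=(j_0,\dots,j_n)$ be the loop given there. For $0<\theta\le1/4$, choose unit vectors $w_0,\dots,w_n\in\Re^{n+1}$ such that $\langle w_l,w_{l+1}\rangle=\theta$ and all other pairs are orthogonal. This is possible because the prescribed Gram matrix is positive definite. Vectors $w_l$ that carry the same index $j_l$ are orthonormal. Let

$$
U=\mathrm{Span}\{w_l\mid j_l=1\},\qquad Q_i=\sum_{l:\,j_l=i}w_lw_l^T\quad(i\ne1).
$$

Each $Q_i$ is an orthogonal projection, and $\|Q_iQ_{i'}\|\le2\theta$ for $i\ne i'$.

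In $U$ we use coordinates with respect to the basis $\{w_l\mid j_l=1\}$. Let $U_0=\mathrm{Span}\{w_0,w_n\}$. Let $\Pi_0$ and $\Pi$ be the orthogonal projections of $U$ onto $U_0$ and onto its complement.

For an excursion $e=(l_1,\dots,l_k)$ from block 1, define $R(e):U\to U$ by applying $Q_{l_k}\cdots Q_{l_1}$ and then projecting onto $U$. Let $\bar R=\mathrm E_qR(e)$.

A *walk* is a sequence of positions in $\{0,\dots,n\}$ whose consecutive terms differ by one. Its length is its number of steps, and its word is the corresponding sequence of indices $j_l$. The $(l',l)$ entry of $R(e)$ is $\theta^{k+1}$ times the number of walks from $l$ to $l'$ with word $1\,e\,1$. The row sums and column sums of $R(e)$ are therefore at most $(2\theta)^{k+1}$. Hence

$$
\|R(e)\|\le\rho,\qquad\|R(e)\|_\infty\le\rho,\qquad\text{where }\rho=4\theta^2. \tag{5.1}
$$

Define two operators on $U_0$ by

$$
G=I-\sum_{k\ge1}\mathrm E_q\big[\Pi_0R(e_k)\Pi R(e_{k-1})\cdots\Pi R(e_1)\big],\qquad \bar G=I-\sum_{k\ge1}\Pi_0\bar R(\Pi\bar R)^{k-1}. \tag{5.2}
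$$

A *regime* is a triple $(c,\sigma,v)$ determined by a vector $c_0\in U_0$ in one of two ways:

$$
\begin{array}{llll}
\text{locked:}& c=c_0,&\sigma(z)=4\rho\|\Pi z\|_1,& v=Gc_0;\\[2pt]
\text{unlocked:}& c=\sum_{k\ge0}(\Pi\bar R)^kc_0,&\sigma(z)=0,& v=\bar Gc_0.
\end{array}
$$

In both cases $v\in U_0$ and $\Pi_0c=c_0$. In the unlocked case, $c=c_0+\Pi\bar Rc$, so

$$
(I-\bar R)c=v. \tag{5.3}
$$

We will see that, when $h_1$ is a small multiple of $-\langle c,z\rangle+\sigma(z)$, the component $z$ of $x_1$ in $U$ moves with mean velocity proportional to $v$. The component $\Pi z$ is held at zero in a locked regime. In an unlocked regime it fluctuates with mean velocity zero.

**Lemma 5.** For $\theta$ sufficiently small, there are a unit vector $u\in U_0$, two regimes $(c^\pm,\sigma^\pm,v^\pm)$, and numbers $g^+>g^-$ such that the following hold.

(a) The quantities $\rho$, $\|c^\pm\mp u\|$, $\|v^\pm\mp u\|$, $|g^\pm-1|$ and the Lipschitz constants of $\sigma^\pm$ are all at most $1/100$.

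(b) We have

$$
\langle c^+,v^+\rangle=g^+,\quad\langle c^-,v^+\rangle=-g^+,\quad\langle c^-,v^-\rangle=g^-,\quad\langle c^+,v^-\rangle\ge-g^-.
$$

**Proof:** By (5.2), $-\langle w_n,Gw_0\rangle$ is a sum over the walks from $0$ to $n$ that avoid both ends in between. A walk of length $k$ with word $\omega'$ contributes $\theta^kq(\omega')$. Exactly one such walk has length $n$, and its word is $\omega$. The others are longer, and there are at most $2^k$ walks of length $k$. The same reasoning applies in the opposite direction, so

$$
\langle w_n,Gw_0\rangle=-\theta^nq(\omega)+O(\theta^{n+1}),\qquad\langle w_0,Gw_n\rangle=-\theta^nq(\omega^{\rm rev})+O(\theta^{n+1}). \tag{5.4}
$$

These formulas also hold for $\bar G$, with $\bar q$ in place of $q$.

In case (i) of Lemma 3(b), (5.4) shows that $G$ is not symmetric for small $\theta$. In an orthonormal eigenbasis $u,u'$ of its symmetric part,

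$$
Gu=g_1u-\kappa u',\qquad Gu'=\kappa u+g_2u',\qquad\kappa\ne0.
$$

Take the locked regimes with $c^+=u+(\kappa/g_2)u'$ and $c^-=-u$. Then

$$
v^+=(g_1+\kappa^2/g_2)u,\qquad v^-=-g_1u+\kappa u'.
$$

Part (b) holds with $g^+=g_1+\kappa^2/g_2$ and $g^-=g_1$.

In case (ii), the two off-diagonal entries of $G-\bar G$ add up to

$$
-2\theta^n\big(q(\omega)-\bar q(\omega)\big)+O(\theta^{n+1}),
$$

which is nonzero for small $\theta$. Hence $\langle u,Gu\rangle\ne\langle u,\bar Gu\rangle$ for some unit vector $u$. Call the larger value $g^+$ and the smaller $g^-$. For the sign $+$, take $c_0=u$ in the kind of regime that gives $g^+$. For the sign $-$, take $c_0=-u$ in the other kind. Then (b) holds, with equality in its last relation.

Finally, as $\theta\to0$, both $G$ and $\bar G$ tend to $I$, and $\bar R$ tends to zero. This gives (a) in both cases. **Q.E.D.**

We fix such a $\theta$ from now on.

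### 5.2. An amplifying polygon

Consider $J\ge2$ cells and one extra scalar coordinate, that is, the space $\mathcal U=U^J\times\Re$. Given $\delta>0$, a *move* assigns to each cell $j$ a sign and a weight $\alpha_j\ge0$. Using the assigned sign in each cell, put

$$
c=(\alpha_1c^\pm,\dots,\alpha_Jc^\pm,\delta),\qquad v=(\alpha_1v^\pm,\dots,\alpha_Jv^\pm,\delta),
$$

$$
d=(\pm\alpha_1u,\dots,\pm\alpha_Ju,0),\qquad\sigma(z)=\sum_j\alpha_j\sigma^\pm(z_j).
$$

The next lemma uses the familiar fact that many small projections rotate a vector with little loss of length (see, for example, [Hun04]).

**Lemma 6.** There are constants $\gamma>1$ and $\beta>0$, independent of $J$, with the following property. For some $\delta>0$, there are moves $(c_\ell,v_\ell,d_\ell,\sigma_\ell)$, $\ell=1,\dots,L$, and points $Y_0,\dots,Y_{L+1}\in U_0^J\times\Re$, with $Y_\ell=Y_{\ell-1}+v_\ell$ for $1\le\ell\le L$, such that:

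(a) $\langle c_\ell,Y_k-Y_\ell\rangle\ge\delta^2$ for $1\le\ell<k\le L+1$;

(b) $\delta\le\|d_\ell\|/100$ for all $\ell$, and $\langle d_\ell,d_{\ell+1}\rangle\ge0.6\|d_\ell\|\|d_{\ell+1}\|$ for $\ell<L$;

(c) $\|Y_0-Y_{L+1}\|\le2$, while $\|Y_L-Y_{L+1}\|\ge\beta\gamma^J$ and $\|d_L\|\ge\beta\gamma^J$.

**Proof:** Choose $N\ge200$ so large that, with $\vartheta=\pi/(2N)$,

$$
\gamma=\sqrt{g^+/g^-}\,\cos^N\vartheta>1.
$$

We first ignore the extra coordinate. The state of a cell will always be of the form $z_j=X^+v^++X^-v^-$, with $X^\pm\ge0$. Define its *level* as $A_j=g^+X^+-g^-X^-$. By Lemma 5(b),

$$
\langle c^-,z_j\rangle=-A_j,\qquad\langle c^+,z_j\rangle\ge A_j, \tag{5.5}
$$

with equality in the second relation when $X^-=0$. Start with $z_1=v^+/g^+$, so that $A_1=1$, and with all other cells at zero.

For $j=1,\dots,J-1$ in turn, we transfer the level of cell $j$ to cell $j+1$ in $N$ moves. Let $\varrho$ be the value of $A_j/\sqrt{g^-}$ at the start of the transfer, and put $\lambda_l=\varrho\cos^{l-1}\vartheta\,\sin\vartheta$. The $l$-th move assigns:

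- the sign $-$ and the weight $\lambda_l\sin(l\vartheta)/\sqrt{g^-}$ to cell $j$;
- the sign $+$ and the weight $\lambda_l\cos(l\vartheta)/\sqrt{g^+}$ to cell $j+1$;
- the weight zero to all other cells.

This move adds $\lambda_l(-\sin l\vartheta,\cos l\vartheta)$ to the point $(A_j/\sqrt{g^-},A_{j+1}/\sqrt{g^+})$. After the move, that point is therefore

$$
\varrho\cos^l\vartheta\,(\cos l\vartheta,\sin l\vartheta).
$$

At the end of the transfer, $A_j=0$ and $A_{j+1}=\gamma^j$.

Let $c$ belong to the $l$-th move of this transfer. By (5.5),

$$
\langle c,z\rangle\ge\lambda_l\Big(-\frac{A_j}{\sqrt{g^-}}\sin l\vartheta+\frac{A_{j+1}}{\sqrt{g^+}}\cos l\vartheta\Big),
$$

with equality during the transfer. The right side vanishes at the end of the $l$-th move. It is nonnegative at all later vertices, because during the transfer the angle increases up to $\pi/2$, and afterward $A_j=0$ and $A_{j+1}\ge0$.

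For $j\le J-2$, the last move of transfer $j$ involves only cell $j$, and the first move of transfer $j+1$ involves only cells $j+1$ and $j+2$. Merge each such pair into one move. The inner product of the first member's $c$ with the state vanishes from the end of that member onward. Hence, after numbering the resulting moves $1,\dots,L$, we still have

$$
\langle c_\ell,Y_\ell\rangle=0\le\langle c_\ell,Y_k\rangle\quad\text{for }k>\ell. \tag{5.6}
$$

This also holds for $Y_{L+1}=0$.

Consecutive unmerged moves have nearly parallel vectors $d_\ell$, since $\vartheta<1/100$ and $|g^\pm-1|\le1/100$. In a merged move, the ratio of the two values of $\lambda_l$ is $\cos\vartheta\sqrt{g^+/g^-}$, which lies in $[0.99,1.02]$. Consider the coefficients of $u$ in cells $j,j+1,j+2$. The normalized vectors $d$ of the preceding, merged and following moves are within $0.03$ of

$$
(-1,0,0),\qquad(-1,0,1)/\sqrt2,\qquad(0,0,1),
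$$

respectively. This proves the angle bound in (b).

Now give $Y_k$ the extra coordinate $k\delta$, where $\delta\le\min_\ell\|d_\ell\|/100$ and $(L+1)\delta\le1$. Then (5.6) gives (a). Part (c) follows because $\|Y_0\|=\|v^+\|/g^+$, the last cell of $Y_L$ is $\gamma^{J-1}v^+/g^+$, and

$$
\|d_L\|=\gamma^{J-2}\cos^{N-1}\vartheta\,\sin\vartheta/g^-.
$$

**Q.E.D.**

By Lemmas 5(a) and 6(b),

$$
\|c_\ell-d_\ell\|\le0.02\|d_\ell\|,\qquad\|v_\ell-d_\ell\|\le0.02\|d_\ell\|,\qquad\mathrm{Lip}(\sigma_\ell)\le0.01\|d_\ell\|. \tag{5.7}
$$

In particular, $\langle c_\ell,v_\ell\rangle\ge\frac12\|d_\ell\|^2$.

### 5.3. The problem

For $\epsilon>0$, define on $\mathcal U$ the convex polyhedral functions

$$
H_\ell(z)=\epsilon^\ell\big(\langle c_\ell,Y_\ell-z\rangle+\sigma_\ell(z)\big)+b_\ell,\qquad b_\ell=\sum_{k=\ell+1}^L\epsilon^k\langle c_k,v_k\rangle,
$$

for $\ell=1,\dots,L$. Let $H_{L+1}=0$ and $H=\max_{\ell\le L+1}H_\ell$. Let $\Omega_\ell$ be the open set on which $H_\ell$ exceeds all the other pieces.

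**Lemma 7.** For $\epsilon$ sufficiently small, the following hold.

(a) $Y_0\in\Omega_1$, and the open segment $(Y_{\ell-1},Y_\ell)$ lies in $\Omega_\ell$ for $1\le\ell\le L$.

(b) At $Y_\ell$, $1\le\ell\le L$, the maximal pieces are exactly $H_\ell$ and $H_{\ell+1}$.

(c) $H(Y_{L+1})=0$.

**Proof:** Every $\sigma_k$ vanishes on $U_0^J\times\Re$, so all pieces are affine there. By construction, $H_\ell(Y_\ell)=H_{\ell+1}(Y_\ell)=b_\ell\ge0$. For $k<\ell\le L+1$, Lemma 6(a) gives

$$
H_k(Y_\ell)\le-\epsilon^k\delta^2+O(\epsilon^{k+1})<0.
$$

For $0\le\ell<L$ and $k\ge\ell+2$, we have $H_k(Y_\ell)=O(\epsilon^{\ell+2})$, whereas

$$
H_{\ell+1}(Y_\ell)\ge\epsilon^{\ell+1}\langle c_{\ell+1},v_{\ell+1}\rangle.
$$

These estimates prove (b), (c), and $Y_0\in\Omega_1$. On the segment $[Y_{\ell-1},Y_\ell]$, the piece $H_\ell$ is maximal at both ends, and every other piece is strictly smaller at one end at least. This proves (a). **Q.E.D.**

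Fix such an $\epsilon$, small enough that also

$$
\epsilon\|d_{\ell+1}\|\le\|d_\ell\|/10\quad\text{for all }\ell<L. \tag{5.8}
$$

We now define a problem (P) on $(\Re^{n+1})^J\times\Re$, a space that contains $\mathcal U$. Extend $Q_i$ and $R(e)$ by letting them act on each cell separately, and as zero on the extra coordinate. For a parameter $\eta>0$, let

$$
h_1(x_1)=\eta H(z),\quad\text{where }z\text{ is the orthogonal projection of }x_1\text{ onto }\mathcal U.
$$

For $i\ne1$, let $h_i$ be the indicator function of the null space of $Q_i$. Take $a=Y_0$ and $x^0=(Y_0,0,\dots,0)$, so that the initial residual is zero.

Relaxing a block $i\ne1$ replaces the residual $t$ by $Q_it$. Relaxing block 1 preserves $x_1+t$ and leaves a residual in $\partial h_1(x_1)\subseteq\mathcal U$. Let $z^k$ and $-y^k$ be the values of $z$ and $t$ just after the $k$-th relaxation of block 1. Let $R_k=R(e)$ for the excursion $e$ that follows it. With $z^0=Y_0$, $y^0=0$ and $R_0=0$, we obtain

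$$
z^{k+1}=z^k-R_ky^k+y^{k+1},\qquad y^{k+1}\in-\eta\,\partial H(z^{k+1}). \tag{5.9}
$$

Let $\tau_0=0$ and $\tau_\ell=\epsilon^{-1}+\cdots+\epsilon^{-\ell}$. Let $Y(\tau)$ be the path that runs from $Y_{\ell-1}$ to $Y_\ell$ at constant velocity $\epsilon^\ell v_\ell$ during $[\tau_{\ell-1},\tau_\ell]$.

**Lemma 8.** Almost surely, as $\eta\to0$,

$$
\sup_{0\le\tau\le\tau_L}\|z^{\lfloor\tau/\eta\rfloor}-Y(\tau)\|\to0,\qquad\sup_{k\ge\tau_L/\eta}\|z^k-Y_L\|\to0.
$$

The proof of Lemma 8 is given in Appendix A.

**Proof of Theorem 3:** We first find an optimal solution near $x^0$. Recall that $p\ge3$. Since $\|Q_3Q_2\|\le1/2$, the equation $\xi-Q_3Q_2\xi=Y_0-Y_{L+1}$ has a solution with $\|\xi\|\le4$. Put

$$
x^*=\big(Y_{L+1},\ (I-Q_2)\xi,\ (I-Q_3)Q_2\xi,\ 0,\dots,0\big).
$$

Its residual is zero, so $f(x^*)=0$ by Lemma 7(c). As $f\ge0$, the point $x^*$ is optimal. Moreover, $0<\|x^0-x^*\|^2\le20$ and $f(x^0)=\eta H(Y_0)$. Thus $D\le21$ for small $\eta$.

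Let $(\mathrm P_K)$ be the problem with $\eta=1/(2\epsilon^LK)$, and let

$$
k=\lfloor(\tau_{L-1}+\epsilon^{-L}/2)/\eta\rfloor\ge K.
$$

The $k$-th relaxation of block 1 occurs no earlier than iteration $K$. By Lemma 8, $z^k$ tends to the midpoint of $[Y_{L-1},Y_L]$ as $K\to\infty$. Since the cost is nonincreasing,

$$
f(x^K)-f^*\ge\eta H(z^k)=\frac{\langle c_L,v_L\rangle+o(1)}{4K}\ge\frac{\beta^2\gamma^{2J}+o(1)}{8K}.
$$

The second assertion of Lemma 8 gives

$$
\liminf_{r\to\infty}\|x^r-x^*\|\ge\|Y_L-Y_{L+1}\|-o(1)\ge\beta\gamma^J-o(1).
$$

Given $m\ge2n+3$, take $J=\lfloor(m-1)/(n+1)\rfloor$, and fill the remaining dimensions with coordinates on which no $h_i$ depends and on which $a$, $x^0$ and $x^*$ vanish. Then (2.3) holds with $\gamma_0=\gamma^{2/(n+1)}$ and a suitable $c$. **Q.E.D.**

## 6. Applications to Standard Orders and to Dual Methods

Call an order *almost cyclic* if every index appears in every window of some fixed length.

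**Corollary 1.** Let $p\ge3$. The conclusion of Theorem 3 holds for every almost cyclic order that satisfies Assumption B after immediate repetitions are deleted. This includes every periodic order that uses all blocks, and the order that uses an independent, uniformly distributed permutation in each sweep.

**Proof:** In a reversible chain with $\nu(ij)>0$, the words $ijij\cdots ij$ of every length have positive frequency. When $p\ge3$, this is impossible for an almost cyclic order. Theorem 3 therefore applies to the order with repetitions deleted. Restoring them only delays the iterates, which preserves (2.3).

A periodic order clearly has word frequencies. For random permutations, the number of occurrences of a given word that begin in a given sweep, after deletion, depends on a bounded number of neighboring sweeps. The ergodic theorem then gives Assumption B. **Q.E.D.**

The corollary covers the symmetric order $1,2,\dots,p,p-1,\dots,2,1,\dots$. It is consistent with [LST19]. The excursions from an end block are all equal to one palindrome, so the block supplied by Lemma 3(b), which carries the nonquadratic term, is never an end block.

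On the positive side, independent uniform sampling has $\lambda=1/p$, $T=p$ and $s=0$. Theorem 2 then gives $B\le3pD$, which is the order of the bound in [LuX15]. Suppose instead that $p\ge3$ and that the next index is $i+1$ or $i-1$ modulo $p$, each with probability $1/2$. Then $\lambda\ge8/p^3$, $T\le p^2/4$ and $s=0$, so

$$
\mathrm Ef(x^r)-f^*\le\frac{p^3D}{2r}.
$$

If the two probabilities are unequal, the chain is not reversible. By Theorem 1, no such bound then holds uniformly in $m$, however small the bias.

Next, consider the quadratic case of the problem of [LuT92], in which $\frac12\|E^T\xi-a\|^2+\langle b,\xi\rangle$ is minimized over a box. Partition the rows of $E$ into blocks $E_i$, each with independent rows. The substitution $x_i=E_i^T\xi_i$ puts this problem in the form (P). Theorem 2 thus applies to Hildreth's method, with single coordinates or with blocks, and its constants do not involve the conditioning of $E$.

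Finally, let $h_i$ be the support function of a closed convex set $\mathcal C_i$. Then (2.1) is Dykstra's method, the $x_i$ are its multipliers, and the residual $t^r$ is its primal iterate [GaM89]. When an optimal multiplier exists, $t^*$ is the projection of $a$ onto $\bigcap_i\mathcal C_i$. For reversible chains, Lemma 1 and Theorem 2 give $\mathrm E\|t^r-t^*\|^2\le2B/r$.

The examples of Section 5 can also be put in this form, with a nonzero starting multiplier. For $i\ne1$, $h_i$ is already the support function of a subspace. Add one coordinate $\zeta$, on which the $Q_i$ vanish, and give it the value $1/\eta$ in $a$, $x_1^0$ and $x_1^*$. Replace each $H_\ell(z)$ by

$$
H_\ell(z)+(\eta\zeta-1)H_\ell(0).
$$

Then $h_1$ is positively homogeneous, and so it is the support function of a polytope. A relaxation of block 1 changes $\eta\zeta$ by $O(\eta^3)$ times the weight that its subgradient places on the nonzero pieces. In Appendix A these weights add up to $O(1/\eta)$. The pieces are therefore shifted by only $O(\eta^2)$, which does not affect that argument. Hence (2.3) holds for the dual cost and the multipliers of Dykstra's method, applied to one polytope and $p-1$ subspaces.

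## 7. Extensions

The proof of (2.2) does not use finite dimensionality, so these estimates hold in any Hilbert space.

Several questions lie outside our results. The examples in Theorem 3 have a fixed number of large blocks, and we have not proved a corresponding bound for random permutations of single coordinates. Theorem 3 shows that $r$ times the worst-case expected excess cost, over problems with $D\le1$, tends to infinity, but it does not identify the true rate. Our analysis also does not cover orders that depend on the iterates, such as the Gauss–Southwell rule, or the nonquadratic coupling terms allowed in [LuT92].

## Appendix A. Proof of Lemma 8

Fix a realization of the order for which Lemma 3(a) holds. Constants below may depend on $H$, but not on $\eta$.

Since $H$ is Lipschitz, $y^k=O(\eta)$ uniformly in $k$. By (5.9),

$$
z^{k+1}-y^{k+1}=z^k-y^k+(I-R_k)y^k. \tag{A.1}
$$

Every sequence $\eta\to0$ therefore has a subsequence along which $z^{\lfloor\tau/\eta\rfloor}$ converges locally uniformly to a Lipschitz path $Z(\tau)$, with $Z(0)=Y_0$. For the first assertion of the lemma, it suffices to show that $Z=Y$ on $[0,\tau_L]$.

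**Lemma A.1.** There is a constant $C$ such that, if $\ell\le L$ and $Z([\tau',\tau''])\subset\Omega_\ell$, then

$$
\big\|Z(\tau'')-Z(\tau')-(\tau''-\tau')\epsilon^\ell v_\ell\big\|\le C\sum_j\|\Pi Z_j(\tau')\|.
$$

**Proof:** For small $\eta$ in the subsequence, the iterates in question lie in $\Omega_\ell$. There $H=H_\ell$, and (5.9) separates over the cells. The extra coordinate increases by $\eta\epsilon^\ell\delta$ at each step, and the cells of weight zero do not move. Consider a cell with weight $\alpha>0$ and regime $(c,\sigma,v)$. Drop the cell index and put $\chi=\eta\epsilon^\ell\alpha$.

If the regime is unlocked, then $y^k=\chi c$. By (A.1), Lemma 3(a) and (5.3), the limiting velocity is $\epsilon^\ell\alpha(I-\bar R)c=\epsilon^\ell\alpha v$.

If the regime is locked, then $\Pi_0y^k=\chi c$ and $\|y^k\|_\infty\le2\chi$. By (5.9), $\Pi z^{k+1}$ is obtained from $\Pi z^k-\Pi R_ky^k$ by moving each coordinate toward zero by $4\rho\chi$, stopping at zero. By (5.1), $\|R_ky^k\|_\infty\le2\rho\chi$. Hence

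$$
\|\Pi z^{k+1}\|_\infty\le\max\{0,\ \|\Pi z^k\|_\infty-2\rho\chi\}.
$$

Thus $\Pi z^k$ reaches zero within a rescaled time $O(\|\Pi Z_j(\tau')\|)+o(1)$, unless the interval ends first, and then stays there. Since $Z$ is Lipschitz, this initial period contributes an error of the stated size.

Afterward, (5.9) gives $y^{k+1}=\chi c+\Pi R_ky^k$, and the increment of $z^k$ is $\chi c-\Pi_0R_ky^k$. Substitute the first relation into the second $M$ times. The increment becomes

$$
\chi\Big(c-\sum_{l=0}^{M-1}\Pi_0R_k\Pi R_{k-1}\cdots\Pi R_{k-l}\,c\Big)+O(\chi\rho^{M+1}).
$$

We average by Lemma 3(a) and then let $M\to\infty$. By (5.2), the limiting velocity is $\epsilon^\ell\alpha Gc=\epsilon^\ell\alpha v$. **Q.E.D.**

To treat the vertices, let $\mathcal B_\ell$ be the closed ball of radius $\|d_\ell\|/20$ about $d_\ell$. By (5.1) and (5.7),

$$
-(I-R_k)\,\partial H_\ell(z)\subseteq\epsilon^\ell\mathcal B_\ell\quad\text{for all }z\text{ and }k. \tag{A.2}
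$$

By Lemma 6(b), every $w$ in $\mathcal B_\ell$ or in $\mathcal B_{\ell+1}$ satisfies $\langle d_\ell,w\rangle\ge\frac12\|d_\ell\|\|w\|$. This inequality extends to the convex cone that the two balls generate (for $\ell=L$, to the cone generated by $\mathcal B_L$). Since $\sigma_\ell(Y_\ell+w)=\sigma_\ell(w)$, (5.7) yields, for $w$ in this cone,

$$
H_\ell(Y_\ell+w)\le b_\ell-0.4\,\epsilon^\ell\|d_\ell\|\|w\|. \tag{A.3}
$$

**Lemma A.2.** If $Z(\bar\tau)=Y_\ell$ with $1\le\ell<L$, then $Z(\tau)\in\Omega_{\ell+1}$ for all $\tau>\bar\tau$ sufficiently close to $\bar\tau$.

**Proof:** By Lemma 7(b), only $H_\ell$ and $H_{\ell+1}$ can be maximal near $Y_\ell$. A subgradient of $H$ there is a convex combination of subgradients of these two pieces. Let $w=Z(\tau)-Y_\ell$. By (A.1) and (A.2), $w/(\tau-\bar\tau)$ lies in the convex hull of $\epsilon^\ell\mathcal B_\ell\cup\epsilon^{\ell+1}\mathcal B_{\ell+1}$. In particular, $w\ne0$ and (A.3) applies. On the other hand, (5.7) and (5.8) give

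$$
H_{\ell+1}(Y_\ell+w)\ge b_\ell-2\epsilon^{\ell+1}\|d_{\ell+1}\|\|w\|\ge b_\ell-0.2\,\epsilon^\ell\|d_\ell\|\|w\|.
$$

Hence $H_{\ell+1}$ is the only maximal piece at $Z(\tau)$. **Q.E.D.**

Let $\bar\tau$ be the largest time in $[0,\tau_L]$ up to which $Z$ and $Y$ agree. Suppose that $\bar\tau\in[\tau_{\ell-1},\tau_\ell)$ for some $\ell\le L$. By Lemma 7(a) or Lemma A.2, $Z$ lies in $\Omega_\ell$ on some interval $(\bar\tau,\hat\tau]$ with $\hat\tau\le\tau_\ell$. Apply Lemma A.1 on $[\tau',\tau'']\subset(\bar\tau,\hat\tau]$ and let $\tau'$ decrease to $\bar\tau$. Since $\Pi Z_j(\bar\tau)=0$ for all $j$, we find that $Z=Y$ up to $\hat\tau$, a contradiction. This proves the first assertion of Lemma 8.

For the second assertion, let $k_0=\lfloor\tau_L/\eta\rfloor$, so that $z^{k_0}=Y_L+o(1)$. In a fixed ball about $Y_L$, only $H_L$ and the zero piece can be maximal. As long as the iterates remain in this ball,

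$$
y^k\in-\eta\,\kappa_k\,\partial H_L(z^k),
$$

where $\kappa_k\in[0,1]$, and $\kappa_k=0$ unless $H_L(z^k)\ge0$. Put $\Theta_k=\eta\epsilon^L\sum_{l=k_0}^{k-1}\kappa_l$. By (A.1) and (A.2),

$$
z^k=Y_L+\Theta_kw^k+o(1)\quad\text{for some }w^k\in\mathcal B_L,
$$

uniformly in $k$. Since $b_L=0$, (A.3) gives $H_L(z^k)\le-c'\Theta_k+o(1)$ for a constant $c'>0$. Thus $\Theta_k$ can increase only while it is $o(1)$, and each increase is at most $\eta\epsilon^L$. By induction on $k$, for small $\eta$ the iterates never leave the ball, and $\sup_{k\ge k_0}\|z^k-Y_L\|=o(1)$. **Q.E.D.**
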